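\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\One}[1]{\mathbbm{1}\{#1\}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{Counterfactual Distributions without Instrument Independence\\ under a Multiplicative IV Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Instrumental variable (IV) methods assume that the instrument is unconfounded, which is often doubtful in observational studies. We show that the multiplicative IV model can do without this assumption. For a continuous outcome, a single binary instrument that is confounded to an unknown degree identifies the whole treatment-free outcome distribution of the treated, and hence all quantile treatment effects on the treated. The main conditions are that selection is multiplicative in the instrument and the treatment-free outcome, and that rank similarity holds among the treated. Both follow from the usual multiplicative model with an instrument that is valid for both potential outcomes. No negative control, second instrument, completeness condition or sensitivity parameter is used. We determine exactly which no-interaction selection models have this property: the multiplicative model does, while the additive, logistic and probit models do not. Our tail condition concerns only the observed distribution, and we show that its rate is sharp. Finally, we derive the efficient influence function and construct $\sqrt n$-consistent estimators of counterfactual moments, together with confidence sets for the functionals they define.
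\end{abstract}

\section{Introduction}

An instrumental variable (IV) analysis deals with unmeasured confounding of a treatment by assuming that another variable, the instrument, is free of such confounding. For a randomized instrument this holds by design. In an observational study it is an assumption of the same kind as the one the analyst set out to avoid, and the Wald ratio magnifies even a small violation.

For example, suppose that living near a specialized hospital is used as an instrument for receiving a procedure. Distance plausibly changes the chance of receiving the procedure without changing what the procedure does. However, patients who live nearby may be healthier to begin with, in ways that the recorded covariates miss. The usual responses are to bound this imbalance, to restrict the form of the outcome model, or to find an additional variable that measures it.

\citet{lee2025} show that under the multiplicative IV (MIV) model of \citet{liu2025}, a valid instrument identifies the entire treatment-free outcome distribution of the treated. In this work, we show that once whole distributions are used, independence of the instrument can be removed. The reason is that multiplicative selection creates no collider bias among the treated. The way the instrument varies with the outcome rank in that group therefore records its confounding in the population. Correcting for this confounding leads to a first-order differential equation with two boundary conditions and one unknown constant. We prove that this problem has a unique solution, which reduces to the formula of \citet{lee2025} when the instrument is valid.

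\subsection{Notations}

We write $\expit$ for the inverse of $\logit$, and $F^{-1}$ for the quantile function of a cumulative distribution function (cdf) $F$. The set $\cS$ consists of the increasing bijections of $[0,1]$ that are Lipschitz and have a Lipschitz inverse. Identities between functions on $[0,1]$ are understood almost everywhere (a.e.). The symbol $\|\cdot\|_\infty$ denotes the supremum norm, and $C$ denotes a finite constant that may change from line to line.

\subsection{Problem setup}

The data are $n$ independent copies of $O=(X,Z,A,Y)\sim P$, consisting of covariates $X$, an instrument $Z\in\{0,1\}$, a treatment $A\in\{0,1\}$ and an outcome $Y\in\R$. Let $Y^0$ and $Y^1$ be the potential outcomes, with the instrument left at its observed value. Except where we average over $X$, all statements hold conditionally on $X=x$ for almost every $x$, and we suppress $x$. Define
\[
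F_a(y)=\PP\{Y\le y\mid A=a\},\qquad H(y)=\PP\{Y^0\le y\mid A=1\}.
\]

\begin{assumption}\label{asm:basic}
The following conditions hold.
\begin{enumerate}
\item $Y=(1-A)Y^0+AY^1$, and $F_0$ and $F_1$ are continuous. (consistency and continuity)
\item Almost surely, $\PP\{Z=z\mid Y^0\}>0$ for each $z$, and $c\le\PP\{A=1\mid Z,Y^0\}\le1-c$ for some unknown $c>0$. (overlap)
\item Given $A=1$ and $Z$, the ranks $H(Y^0)$ and $F_1(Y^1)$ have the same distribution. (rank similarity among the treated)
\end{enumerate}
\end{assumption}

We do \emph{not} assume that $Z$ is independent of $Y^0$ or of the unmeasured confounders. The third condition takes the place of the exclusion restriction. It says that $Z$ does not modify the map from quantiles of $Y^0$ to quantiles of $Y^1$ among the treated. It is a distributional form of the no-interaction condition of \citet{robins1994}, and a version for the treated of the rank similarity of \citet{chernozhukov2005}. It holds under the sharp null, and whenever $Y^1$ is a strictly increasing function of $Y^0$.

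As in \citet{lee2025}, the target is a parameter $\beta^*\in\R^d$ that solves
\begin{equation}\label{eqn:moment}
\theta(\beta,P):=\E[A\,M(Y^0,\beta)]=0,
\end{equation}
where $M$ takes values in $\R^d$ and the expectation averages over $X$. The choices $M(y,\beta)=y-\beta$ and $M(y,\beta)=\One{y\le\beta}-\tau$ give the counterfactual parts of the average treatment effect on the treated and of the quantile treatment effect on the treated (QTT) at level $\tau$. Every such target is identified once $H$ is.

\subsection{Main contributions}

\paragraph{Identification with a confounded instrument.}
One binary multiplicative instrument identifies $H$, together with the instrument's own dependence on $Y^0$ (Theorem~\ref{thm:id}). Identification is global and requires no genericity condition. The direction of the instrument's effect on treatment need not be known.

\paragraph{Exact limits of the result.}
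A selection model with no interaction on the scale of a link $G$ has this property if and only if $p(1-p)G'(p)$ is strictly monotone (Theorem~\ref{thm:links}). Of the three no-interaction models compared by \citet{lee2025}, only the multiplicative one qualifies. The rate in our tail condition cannot be improved (Theorem~\ref{thm:tail}). With three instrument levels, the scale need not be specified (Theorem~\ref{thm:three}).

\paragraph{Efficient estimation and inference.}
We give the efficient influence function explicitly, prove a second-order remainder bound, and obtain asymptotically valid confidence sets (Theorems~\ref{thm:eif} and~\ref{thm:clt}). We also compute the variance cost of not assuming independence when it does hold.

\subsection{Related work}

Multiplicative selection with a valid instrument goes back to \citet{hernan2006}. \citet{liu2025} and \citet{lee2025} develop identification and efficient inference for means and for general functionals. The closest work to ours is \citet{liu2026}, who use the association between $Z$ and $Y$ among the treated to remove a stable additive direct effect of the instrument. We share their idea of using this association to correct a violation. They retain independence of the instrument and study the mean, and neither model contains the other.

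Existing methods for a confounded instrument rely on other resources. \citet{manski2000} and \citet{nevo2012} obtain bounds from sign restrictions. \citet{bruneel2024} identify quantile effects under rank invariance by pairing the confounded instrument with a second, conditionally exogenous variable. \citet{dukes2025} use negative controls, and \citet{miao2018} use two proxies and completeness. \citet{lewbel2012} and \citet{tchetgen2021} use heteroscedasticity of the treatment together with restrictions on effect heterogeneity.

\citet{liu2023} also combine an effect that does not vary with an invalid instrument and a no-interaction model for selection on $Y^0$. Their selection model is logistic, as in \citet{liu2020}, with a parametric odds ratio, and they require a heteroscedastic location--scale outcome model. Here the outcome distributions, the selection function and the effect are all nonparametric. The distributional IV results of \citet{chernozhukov2005}, \citet{chernozhukov2024} and \citet{han2025} assume an exogenous instrument.

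Our estimator uses cross-fitting \citep{chernozhukov2018} and the test inversion of \citet{lee2025}. Its correction term has the product form familiar from g-estimation \citep{robins1992}. The uniqueness proof is a Gronwall argument that uses transversality in place of a Lipschitz condition, in the spirit of \citet{bressan1988}.

\section{Main results}

Section~\ref{sec:id} introduces the model and establishes identification, and Section~\ref{sec:sharp} gives the converse results. Sections~\ref{sec:est} and~\ref{sec:functional} treat estimation and inference. Section~\ref{sec:three} considers instruments with more than two levels. The proofs are in the Appendix.

\subsection{Multiplicative IV model with a confounded instrument}\label{sec:id}

If $Z$ may depend on the confounder $U$, a product form in $Z$ and an unspecified $U$ has no content, since $U$ could include $Z$. We therefore state the model in terms of $Y^0$.

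\begin{assumption}[Multiplicative selection]\label{asm:miv}
There are positive functions $g_1$ and $g_2$ such that
\begin{equation}\label{eqn:miv}
\PP\{A=1\mid Z,Y^0,X\}=g_1(Z,X)\,g_2(Y^0,X),
\end{equation}
and the risk ratio $g=g_1(1,X)/g_1(0,X)$ differs from $1$.
\end{assumption}

The next result relates our conditions to the usual latent variable formulation.

\begin{proposition}\label{prop:nest}
Suppose that parts 1 and 2 of Assumption~\ref{asm:basic} hold, that $(A,Z)\indep Y^a\mid U$ for $a=0,1$, and that $\PP\{A=1\mid Z,U\}=g_1(Z)\tilde g_2(U)$. Then~\eqref{eqn:miv} and rank similarity among the treated hold in each of the following cases.
\begin{enumerate}
\item $Z\indep U$. In this case we also have $Z\indep Y\mid A=1$.
\item $U=(U_1,U_2)$, each $Y^a$ is a strictly increasing function of the scalar $U_1$, and $Z\indep U_2\mid U_1$.
\end{enumerate}
\end{proposition}

The first case is the model of \citet{lee2025}, with the exclusion restriction imposed on $Y^1$ as well as on $Y^0$. It allows arbitrary effect heterogeneity. In the second case the dependence between $Z$ and the prognosis $U_1$ is unrestricted.

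The observed distribution is described by $F_0$, $F_1$, the treatment odds $\omega=\PP\{A=1\}/\PP\{A=0\}$, and the regressions of the instrument on the outcome rank within each arm,
\[
q_z(s)=\PP\{Z=z\mid A=1,F_1(Y)=s\},\qquad r_z(t)=\PP\{Z=z\mid A=0,F_0(Y)=t\}.
\]
Let $T=F_0(Y^0)$, and let $\sigma$ be the cdf of $T$ given $A=1$. By overlap, the distributions of $Y^0$ in the two arms have a density ratio that is bounded above and away from zero. Hence $\sigma\in\cS$, the variables $T$ and $Y^0$ determine each other almost surely, and
\[
H=\sigma\circ F_0 .
\]
The density of $(A,Z,T)$ at $(0,z,t)$ is $\PP\{A=0\}r_z(t)$. By rank similarity, its density at $(1,z,t)$ is $\PP\{A=1\}\sigma'(t)q_z(\sigma(t))$. Thus $p_z(t)=\PP\{A=1\mid Z=z,T=t\}$ satisfies
\begin{equation}\label{eqn:odds}
\ell_z(t):=\logit p_z(t)=\log\frac{\omega\,\sigma'(t)\,q_z(\sigma(t))}{r_z(t)}.
\end{equation}

Call an element of $\cS$ \emph{admissible} if it makes the right side of~\eqref{eqn:odds} essentially bounded for each $z$. The true $\sigma$ is admissible. Conversely, every admissible $\tilde\sigma$ is compatible with the data and with Assumption~\ref{asm:basic}: assign the value $Y^0=F_0^{-1}(\tilde\sigma^{-1}(F_1(Y)))$ to each treated unit. Our last condition involves only the observed distribution.

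\begin{assumption}[Tails]\label{asm:tail}
Each $\log q_z$ has a right-continuous version of locally bounded variation on $(0,1)$, and the variation measure $\mu=\sum_z|d\log q_z|$ satisfies
\[
\mu([\eps,1-\eps])=o(\log(1/\eps))\qquad\text{as }\eps\downarrow0.
\]
\end{assumption}

For binary $Z$ we have $\mu=|d\logit q_1|$. Under~\eqref{eqn:miv}, Bayes' rule gives
\begin{equation}\label{eqn:confounding}
\logit\PP\{Z=1\mid Y^0=y\}=\logit q_1(H(y))-\log g.
\end{equation}
Assumption~\ref{asm:tail} therefore holds whenever the left side of~\eqref{eqn:confounding} has finite variation, however large. It also holds when $Y^0$ is Gaussian and the left side is linear with any slope, since then $\mu([\eps,1-\eps])=O(\sqrt{\log(1/\eps)})$.

\begin{theorem}\label{thm:id}
Suppose that Assumptions~\ref{asm:basic}--\ref{asm:tail} hold. Among all pairs consisting of a positive number and an admissible function, the true $(g,\sigma)$ is the only solution of
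\begin{equation}\label{eqn:bvp}
(g-1)\,\omega\,\sigma'(t)=\frac{r_0(t)}{q_0(\sigma(t))}-g\,\frac{r_1(t)}{q_1(\sigma(t))},\qquad\sigma(0)=0,\quad\sigma(1)=1.
\end{equation}
Consequently $H=\sigma\circ F_0$, the risk ratio $g$, and the joint distribution of $(Z,A,Y^0)$ are identified.
\end{theorem}

By~\eqref{eqn:confounding}, $q_1$ is constant exactly when $Z\indep Y^0$. In that case~\eqref{eqn:bvp} can be integrated directly. With $\lambda_z=\PP\{A=1\mid Z=z\}$, it gives $g=\lambda_1/\lambda_0$ and
\begin{equation}\label{eqn:wald}
H(y)=\frac{\PP\{A=0,Y\le y\mid Z=0\}-\PP\{A=0,Y\le y\mid Z=1\}}{\lambda_1-\lambda_0},
\end{equation}
which is the single-arm Wald formula of \citet{lee2025}. In general the first stage is itself confounded, so that $g$ need not equal $\lambda_1/\lambda_0$. The second boundary condition is what recovers it.

\subsection{Necessity of the selection scale and the tail condition}\label{sec:sharp}

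Let $G:(0,1)\to\R$ be continuously differentiable with $G'>0$. Let $\mathcal M_G$ be the set of laws that satisfy Assumptions~\ref{asm:basic} and~\ref{asm:tail} and
\begin{equation}\label{eqn:link}
G(p_1(t))-G(p_0(t))=\gamma\qquad\text{for some unknown constant }\gamma\ne0.
\end{equation}
This is the latent index model $A=\One{\gamma Z+b(Y^0)\ge\varepsilon}$, where $b$ is unknown and the independent threshold $\varepsilon$ has quantile function $G$. We say that $\mathcal M_G$ identifies $H$ if any two of its laws with the same observed distribution have the same $H$.

\begin{theorem}\label{thm:links}
The model $\mathcal M_G$ identifies $H$ if and only if $p\mapsto p(1-p)G'(p)$ is strictly monotone on $(0,1)$. When this condition fails, $\mathcal M_G$ contains two observationally equivalent laws such that every QTT is zero under the first and negative under the second.
\end{theorem}

Every symmetric threshold distribution fails this criterion. Table~\ref{tab:links} lists the common cases. With a valid instrument, the additive, logistic and multiplicative models each identify an effect in some population \citep{wang2018,tchetgen2024,liu2025}. Theorem~\ref{thm:links} gives a property that separates them.

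\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Selection model & $G(p)$ & $p(1-p)G'(p)$ & Identifies $H$\\
\hline\hline
Additive & $p$ & $p(1-p)$ & No\\
Logistic & $\logit p$ & $1$ & No\\
Probit & normal quantile & symmetric about $1/2$ & No\\
Multiplicative & $\log p$ & $1-p$ & Yes\\
Complementary log--log & $\log(-\log(1-p))$ & $-p/\log(1-p)$ & Yes\\
\hline
\end{tabular}
\caption{Identification with a confounded binary instrument.}
\label{tab:links}
\end{table}

The next result shows that the $o(\log(1/\eps))$ in Assumption~\ref{asm:tail} cannot be replaced by any positive multiple of $\log(1/\eps)$, even if $g$ is known.

\begin{theorem}\label{thm:tail}
For every $\kappa>0$, there are two observationally equivalent laws that satisfy Assumptions~\ref{asm:basic} and~\ref{asm:miv} with $g=2$ and
\[
\limsup_{\eps\downarrow0}\frac{\mu([\eps,1-\eps])}{\log(1/\eps)}\le\kappa,
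\]
such that every QTT is zero under the first and positive under the second.
\end{theorem}

\subsection{Efficient estimation and inference on the moment equation}\label{sec:est}

Although~\eqref{eqn:bvp} is pinned down at its endpoints, the target can be estimated at the parametric rate. For each $x$, collect the nuisance components as $\eta=(\omega,F_0,F_1,q_1,r_1)$. Let $\|\bar\eta-\eta\|$ be the largest of $|\bar\omega-\omega|$ and the supremum distances between the other four components. For $B\ge2$, let $\cN(B)$ be the set of $\eta$ such that
\begin{enumerate}
\item $F_0$ and $F_1$ are continuous cdfs and $\omega\in[1/B,B]$;
\item for $z=0,1$, the functions $q_z$ and $r_z$ are $B$-Lipschitz and at least $1/B$;
\item problem~\eqref{eqn:bvp} has a solution with $g$, $|g-1|$ and $\sigma'$ all in $[1/B,B]$.
\end{enumerate}
Each $\eta\in\cN(B)$ arises from a law satisfying Assumptions~\ref{asm:basic}--\ref{asm:tail}, so its solution is unique.

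\begin{proposition}\label{prop:stable}
There are $\eps_0>0$ and $C$, depending only on $B$, with the following property. Suppose that $\eta\in\cN(B)$, that $\bar\eta$ has continuous cdfs and $2B$-Lipschitz regressions, and that $\|\bar\eta-\eta\|\le\eps_0$. Then $\bar\eta\in\cN(2B)$ and
\begin{equation}\label{eqn:stable}
|\bar g-g|+\|\bar\sigma'-\sigma'\|_\infty\le C\|\bar\eta-\eta\|.
\end{equation}
Inequality~\eqref{eqn:stable} also holds for all pairs $\eta,\bar\eta\in\cN(B)$.
\end{proposition}

Thus the model imposes no equality restriction near a regular law, and~\eqref{eqn:bvp} remains solvable when $\eta$ is replaced by a good estimate.

To state the influence function, compute $p_z$ from~\eqref{eqn:odds} and set
\[
Q_z=q_z\circ\sigma,\qquad\Delta=p_1-p_0,\qquad c_z=\frac{(2z-1)(1-p_z)}{Q_z\,\Delta},\qquad\Lambda(t)=\int_0^t(c_0\,dQ_0+c_1\,dQ_1).
\]
Let $\nu$ be the probability measure on $[0,1]$ proportional to $e^{-\Lambda}|\Delta|^{-1}d\sigma$. For $y\in\R$, put $t_y=F_0(y)$ and
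\[
w_y(t)=e^{\Lambda(t_y)-\Lambda(t)}\big(\One{t\le t_y}-\nu([0,t_y])\big).
\]
The observable stand-in for $T$ is $W=(1-A)F_0(Y)+A\,\sigma^{-1}(F_1(Y))$. Define
\begin{equation}\label{eqn:score}
\phi_y(O,\eta)=A\,\One{W\le t_y}+w_y(W)\cdot\frac{2Z-1}{Q_Z(W)}\cdot\frac{A-p_Z(W)}{\Delta(W)},
\end{equation}
where every component is evaluated at the observed $X$.

From now on, each coordinate of $M(\cdot,\beta)$ has bounded variation. This covers quantiles, cdfs, and means of bounded outcomes. Since $Y^0$ has no atoms, we may take $M(\cdot,\beta)$ left-continuous. We can then write $M(u,\beta)=M(\infty,\beta)+\int\One{u\le y}\,m_\beta(dy)$ for a vector $m_\beta$ of finite signed measures, and set
\[
\phi(\beta,O,\eta)=M(\infty,\beta)A+\int\phi_y(O,\eta)\,m_\beta(dy).
\]

\begin{theorem}\label{thm:eif}
Suppose that Assumptions~\ref{asm:basic} and~\ref{asm:miv} hold and that $\eta(X)\in\cN(B)$ almost surely. Then $\theta(\beta,P)$ is pathwise differentiable along a family of submodels whose scores are dense in the mean-zero subspace of $L^2(P)$, and its efficient influence function is $\phi(\beta,O,\eta)-\theta(\beta,P)$. Moreover, for any $\bar\eta$ with values in $\cN(B)$ and with $\bar F_0$ strictly increasing,
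\begin{equation}\label{eqn:remainder}
\big|\E_P[\phi(\beta,O,\bar\eta)]-\theta(\beta,P)\big|\le C\,\E_P\big[\|\bar\eta(X)-\eta(X)\|^2\big],
\end{equation}
where $C$ depends only on $B$ and the total variation of $M(\cdot,\beta)$.
\end{theorem}

\begin{corollary}[Cost of not assuming independence]\label{cor:cost}
If in addition $Z\indep Y^0\mid X$, then
\[
\Var(\phi)=V_{\mathrm{MIV}}+\E\big[A\Var(\phi\mid X,Z,A=1)\big],
\]
where $V_{\mathrm{MIV}}$ is the variance of the efficient influence function in Theorem~2 of \citet{lee2025}.
\end{corollary}

\begin{remark}[Departures from rank similarity]
Without rank similarity, the true $(g,\sigma)$ solves~\eqref{eqn:bvp} with $q_z$ replaced by $q_z^*(s)=\PP\{Z=z\mid A=1,H(Y^0)=s\}$. If both versions of $\eta$ lie in $\cN(B)$, then by~\eqref{eqn:stable} our formula for $H$ is off by at most $C\|q_1^*-q_1\|_\infty$. Suppose further that $Z\indep Y^1\mid A=1,Y^0$, and write $S_0=H(Y^0)$ and $S_1=F_1(Y^1)$. Then $q_1(s)=\E[q_1^*(S_0)\mid A=1,S_1=s]$, so the error is at most
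\[
C\cdot\mathrm{Lip}(q_1^*)\cdot\operatorname*{ess\,sup}_s\E\big[|S_0-S_1|\;\big|\;A=1,S_1=s\big].
\]
The bias is thus bounded by the product of the instrument's confounding and the movement of ranks. The bias of~\eqref{eqn:wald} can be of first order in the confounding even when ranks do not move.
\end{remark}

\subsubsection{Procedure with cross-fitting}

Partition the sample into a fixed number $K$ of folds $I_1,\dots,I_K$ of equal size. For each $k$, carry out the following steps.
\begin{enumerate}
\item From the data outside $I_k$, estimate the treatment odds, the two conditional cdfs and the two regressions of $Z$ on the rank. Call the result $\hat\eta_{-k}$.
\item For $i\in I_k$, solve~\eqref{eqn:bvp} at $\hat\eta_{-k}(X_i)$. This is a search over the scalar $g$: integrate from $\sigma(0)=0$ and adjust $g$ until an increasing solution reaches $\sigma(1)=1$.
\item Compute $\hat\phi_i(\beta)=\phi(\beta,O_i,\hat\eta_{-k})$.
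\end{enumerate}
Let $\hat\theta(\beta)$ and $\hat\Sigma(\beta)$ be the sample mean and covariance of the $\hat\phi_i(\beta)$. The first two steps do not depend on $\beta$.

\begin{assumption}\label{asm:rate}
For some $B$, both $\eta(X)$ and every $\hat\eta_{-k}(X)$ lie in $\cN(B)$ almost surely, the estimates of $F_0$ are strictly increasing, and
\[
\int\|\hat\eta_{-k}(x)-\eta(x)\|^2\,dP_X(x)=o_P(n^{-1/2}).
\]
\end{assumption}

Solvability of the estimated equation adds no rate requirement. If the truth lies in $\cN(B/2)$, take an estimate with continuous cdfs and $B$-Lipschitz regressions, and replace it by a fixed element of $\cN(B)$ at each $x$ where it falls outside that set. By Proposition~\ref{prop:stable}, this multiplies its error by at most a constant. Strict monotonicity is obtained by mixing with a logistic cdf with weight $1/n$.

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{asm:basic}, \ref{asm:miv} and~\ref{asm:rate}, for each fixed $\beta$,
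\[
\hat\theta(\beta)=\frac1n\sum_{i=1}^n\phi(\beta,O_i,\eta)+o_P(n^{-1/2}).
\]
Hence $\sqrt n(\hat\theta(\beta)-\theta(\beta,P))$ converges in distribution to $N(0,\Sigma(\beta))$, where $\Sigma(\beta)=\Var_P(\phi(\beta,O,\eta))$. Moreover, $\hat\Sigma(\beta)\to\Sigma(\beta)$ in probability.
\end{theorem}

\subsection{Inference on a functional of the counterfactual distribution}\label{sec:functional}

Following \citet{lee2025}, we invert the test of~\eqref{eqn:moment}. With $\chi^2_{d,1-\alpha}$ denoting the $(1-\alpha)$-quantile of the $\chi^2_d$ distribution, let
\[
\widehat C=\big\{\beta:\ n\,\hat\theta(\beta)^\top\hat\Sigma(\beta)^{-1}\hat\theta(\beta)\le\chi^2_{d,1-\alpha}\big\}.
\]
Theorem~\ref{thm:clt} at $\beta=\beta^*$ and the continuous mapping theorem give the following.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:clt}, if $\Sigma(\beta^*)$ is nonsingular, then $\PP\{\beta^*\in\widehat C\}\to1-\alpha$.
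\end{corollary}

The QTT procedure of \citet{lee2025}, which is based on \citet{berger1994}, needs only asymptotically valid tests for the counterfactual quantile. It can therefore be run with the tests above.

\subsection{Extension: instruments with more than two levels}\label{sec:three}

With a third level, multiplicativity can be weakened. Suppose that $Z\in\{0,1,2\}$ and
\begin{equation}\label{eqn:rankone}
\PP\{A=1\mid Z=z,Y^0\}=b_0(Y^0)+a_z\,b_1(Y^0),
\end{equation}
where $a_0,a_1,a_2$ are distinct unknown constants, $b_0$ and $b_1$ are unknown functions, and $b_1$ is bounded below by a positive constant. This contains the multiplicative model ($b_0=0$) and the additive model ($b_1$ constant). It arises, for instance, when $Z$ acts on treatment only by setting the probability $a_z$ of receiving an unobserved binary encouragement.

\begin{theorem}\label{thm:three}
The model defined by Assumptions~\ref{asm:basic} and~\ref{asm:tail} and by~\eqref{eqn:rankone} identifies $H$.
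\end{theorem}

\section{An illustration}

Let $Y^1=Y^0\sim\mathrm{Unif}(0,1)$, so that the treatment has no effect, and let
\[
\PP\{Z=1\mid Y^0\}=0.4+0.2\,Y^0,\qquad\PP\{A=1\mid Z,Y^0\}=(1+Z)/4.
\]
The instrument doubles the probability of treatment, and its own propensity stays between $0.4$ and $0.6$. The cdf of $Y^0$ given $Z=z$ is $y-(2z-1)y(1-y)/5$. Among the treated, $F_1(y)=H(y)=y-y(1-y)/15$, which has median $0.517$.

The Wald formula~\eqref{eqn:wald} returns $2y-y^2$. This is a proper cdf, so its shape gives no warning. Its median is $0.293$, and the implied median effect is $0.22$, about three quarters of a standard deviation of the outcome. Assumptions~\ref{asm:basic}--\ref{asm:tail} hold in this example, so the solution of~\eqref{eqn:bvp} returns $g=2$ and a zero effect at every quantile.

\section{Discussion}

Under multiplicative selection and rank similarity among the treated, the confounding of a binary instrument can be learned and removed using only the data of an ordinary IV study. Counterfactual moments remain estimable at the $\sqrt n$ rate.

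The result has limits. It needs a continuous outcome, and both treatment levels must occur at both instrument levels. Unlike the model of \citet{lee2025}, it restricts $Y^1$. An association between $Z$ and $Y$ among the treated is read here as dependence between $Z$ and $Y^0$, and subject knowledge must rule out effect modification by $Z$ as the explanation. Our asymptotics also keep $g$ away from $1$. Inference with an instrument that is both weak and confounded, and sharp bounds for outcomes with atoms, remain open.

\appendix

\section{A comparison principle}

In this section $Z$ may take any finite number of values. For $\sigma,\tilde\sigma\in\cS$ and $t\in(0,1)$, let $I_t$ be the closed interval with endpoints $\sigma(t)$ and $\tilde\sigma(t)$. Fix $B\ge1$ such that both derivatives lie in $[1/B,B]$.

\begin{lemma}\label{lem:gronwall}
Let $\mu$ be a locally finite measure on $(0,1)$ with $\mu([\eps,1-\eps])=o(\log(1/\eps))$.
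\begin{enumerate}
\item[(a)] There is no $c>0$ such that $\mu(I_t)\ge c$ for a.e.\ $t$.
\item[(b)] If $\tilde\sigma'(t)-\sigma'(t)\le C\mu(I_t)$ for a.e.\ $t$, then $\tilde\sigma=\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that such a $c$ exists, and put $b=4B^2$. For $j\ge1$, choose $t_j\in[b^{-j},2b^{-j}]$ with $\mu(I_{t_j})\ge c$. Since $I_t\subset[t/B,Bt]$, these intervals are disjoint, and the first $N$ of them lie in $[b^{-N}/B,1/2]$. Hence $\mu([b^{-N}/B,1/2])\ge cN$ for every $N$, which contradicts the growth condition.

(b) Let $d=\tilde\sigma-\sigma$, so that $d(0)=d(1)=0$. Suppose that $d(t_1)>0$, and let $t_0\ge0$ be the last zero of $d$ before $t_1$. For $t\in(t_0,t_1)$, Tonelli's theorem gives
\[
\log\frac{d(t_1)}{d(t)}\le C\int_t^{t_1}\frac{\mu(I_u)}{d(u)}\,du
=C\int_{[\sigma(t),\tilde\sigma(t_1)]}\left(\int_{E_s}\frac{du}{d(u)}\right)\mu(ds),
\]
where $E_s=\{u\in[t,t_1]:\sigma(u)\le s\le\tilde\sigma(u)\}$. By monotonicity, $E_s$ is an interval. On it, the Lipschitz function $v(u)=(s-\sigma(u))/d(u)$ takes values in $[0,1]$ and satisfies
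\[
v'=-\frac{(1-v)\sigma'+v\tilde\sigma'}{d}\le-\frac{1}{Bd}.
\]
The inner integral is therefore at most $B$, and
\begin{equation}\label{eqn:gronwall}
\log\frac{d(t_1)}{d(t)}\le CB\,\mu([\sigma(t),\tilde\sigma(t_1)]).
\end{equation}
Now let $t\downarrow t_0$. If $t_0>0$, the right side of~\eqref{eqn:gronwall} stays bounded while the left side diverges. If $t_0=0$, then $d(t)\le Bt$ and $\sigma(t)\ge t/B$. The left side is then at least $\log(1/t)-O(1)$, while the right side is $o(\log(1/t))$. Both cases are impossible, so $d\le0$.

Finally, apply this conclusion to $1-\sigma(1-t)$ and $1-\tilde\sigma(1-t)$, with the reflection of $\mu$. Their difference is $-d(1-t)$, whose derivative is $d'(1-t)$, so the same one-sided hypothesis holds. We obtain $d\ge0$.
\end{proof}

\begin{lemma}\label{lem:compare}
Suppose that Assumption~\ref{asm:tail} holds. Let $\sigma$ and $\tilde\sigma$ be admissible for the same observed distribution, and let $\ell$ and $\tilde\ell$ be their vectors of log odds from~\eqref{eqn:odds}.
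\begin{enumerate}
\item[(a)] If $\ell_i-\ell_j\ge c>0$ a.e., then $\tilde\ell_i-\tilde\ell_j\le0$ cannot hold a.e.
\item[(b)] Let $\Psi$ be continuously differentiable on an open convex set on which $\sum_z\partial_z\Psi$ never vanishes. Suppose that $\ell$ and $\tilde\ell$ lie a.e.\ in a compact subset of this set, and that $\Psi(\ell)$ and $\Psi(\tilde\ell)$ are each a.e.\ constant. Then $\sigma=\tilde\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eqn:odds},
\begin{equation}\label{eqn:diff}
\tilde\ell_z-\ell_z=\log(\tilde\sigma'/\sigma')+D_z,\qquad D_z=\log q_z(\tilde\sigma)-\log q_z(\sigma),\qquad\sum_z|D_z(t)|\le\mu(I_t).
\end{equation}
If (a) failed, we would have $\mu(I_t)\ge|D_i(t)-D_j(t)|\ge c$ a.e., contrary to Lemma~\ref{lem:gronwall}(a).

For (b), change the sign of $\Psi$ if necessary so that $\sum_z\partial_z\Psi>0$. Then exchange the two functions if necessary so that $\Psi(\tilde\ell)\le\Psi(\ell)$. Let $k_z(t)$ be the average of $\partial_z\Psi$ over the segment from $\ell(t)$ to $\tilde\ell(t)$. These segments lie in a compact convex subset of the domain, so $|k_z|\le C$ and $\sum_zk_z\ge1/C$. By~\eqref{eqn:diff},
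\[
0\ge\Psi(\tilde\ell)-\Psi(\ell)=\Big(\sum_zk_z\Big)\log\frac{\tilde\sigma'}{\sigma'}+\sum_zk_zD_z.
\]
Hence $\tilde\sigma'-\sigma'\le B\max\{0,\log(\tilde\sigma'/\sigma')\}\le C\mu(I_t)$, and Lemma~\ref{lem:gronwall}(b) applies.
\end{proof}

\section{Additional proofs}

\subsection{Proof of Proposition~\ref{prop:nest}}

In the first case $Z\indep(U,Y^a)$ for each $a$. In the second, $Y^0$ and $U_1$ determine each other. In both cases it follows that $Z\indep U\mid Y^0$. Therefore $\PP\{A=1\mid Z,Y^0\}=g_1(Z)\,\E[\tilde g_2(U)\mid Y^0]$, which is~\eqref{eqn:miv}.

In the first case,
\[
\PP\{A=1,Z=z,Y^a\le y\}=\PP\{Z=z\}\,g_1(z)\,\E[\tilde g_2(U)\One{Y^a\le y}].
\]
Thus $Z\indep Y^a\mid A=1$, and both ranks are uniform given $A=1$ and $Z$. In the second case the two ranks are equal.

\subsection{Proof of Theorems~\ref{thm:id} and~\ref{thm:links}}

Let $\Phi=G\circ\expit$. Then $\Phi'(\ell)=p(1-p)G'(p)$ at $p=\expit\ell$, and~\eqref{eqn:link} reads $\Phi(\ell_1)-\Phi(\ell_0)=\gamma$.

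\paragraph{Sufficiency.}
Suppose that $\Phi'$ is strictly monotone. Let $\sigma$ and $\tilde\sigma$ be admissible and satisfy this equation with constants $\gamma\ne0$ and $\tilde\gamma\in\R$. After relabeling the instrument, we may assume that $\gamma>0$.

Since $\ell$ is bounded and $\Phi$ is increasing and locally Lipschitz, $\ell_1-\ell_0$ is bounded below by a positive constant. If $\tilde\gamma\le0$, then $\tilde\ell_1\le\tilde\ell_0$ a.e., which Lemma~\ref{lem:compare}(a) excludes. Hence $\tilde\gamma>0$, and both $\ell$ and $\tilde\ell$ lie in a compact subset of the half-plane $\{\ell_1>\ell_0\}$. On this half-plane, $\Psi(\ell)=\Phi(\ell_1)-\Phi(\ell_0)$ satisfies
\[
\partial_0\Psi+\partial_1\Psi=\Phi'(\ell_1)-\Phi'(\ell_0)\ne0.
\]
Lemma~\ref{lem:compare}(b) gives $\tilde\sigma=\sigma$, and hence $\tilde\gamma=\gamma$.

\paragraph{Theorem~\ref{thm:id}.}
By~\eqref{eqn:odds}, $1/p_z=1+r_z/(\omega\sigma'q_z(\sigma))$. So~\eqref{eqn:bvp} is equivalent to $1/p_0=g/p_1$, that is, to $\log p_1-\log p_0=\log g$. The true pair satisfies this by Assumption~\ref{asm:miv}. For $G=\log$, the function $\Phi'=1-\expit$ is strictly decreasing, so the solution is unique by the previous step. The densities given before~\eqref{eqn:odds} then determine the law of $(Z,A,Y^0)$.

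\paragraph{Necessity.}
Suppose that $\Phi'$ is not strictly monotone, and consider
\[
J(u,v,d)=\{\Phi(v+d)-\Phi(v)\}-\{\Phi(u+d)-\Phi(u)\}
\]
on the connected set $\{u<v,\ d>0\}$. If $J$ had no zero, it would have constant sign. Taking $v=u+d$ would then show that $\Phi$ is strictly midpoint convex or strictly midpoint concave. By continuity $\Phi$ would be strictly convex or strictly concave, a contradiction. Fix a zero $(u,v,d)$ of $J$.

Let the observed $Y$ be uniform on $(0,1)$ and independent of $(Z,A)$, so that $q_z$ and $r_z$ are constant. Choose the law of $(Z,A)$ so that the odds of treatment are $o=(e^u+e^v)/2$ at $Z=0$ and $oe^d$ at $Z=1$. Then~\eqref{eqn:odds} becomes $\ell_z=\log(o\sigma')+zd$.

The choice $\sigma(t)=t$ satisfies~\eqref{eqn:link} and gives $H=F_1$. Now let $\tilde\sigma'$ equal $e^u/o$ on $[0,1/2]$ and $e^v/o$ on $(1/2,1]$. This integrates to one and defines an admissible $\tilde\sigma$. The vector $\tilde\ell$ takes only the values $(u,u+d)$ and $(v,v+d)$, so~\eqref{eqn:link} holds because $J(u,v,d)=0$. Finally, $\tilde\sigma(t)<t$ on $(0,1)$, so every QTT is negative.

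\subsection{Proof of Theorem~\ref{thm:tail}}

Fix $\lambda\in(0,1/4]$. Let $S(u)=2u/(1+u)$, the bijection of $(0,1)$ that doubles the odds, and put
\[
D(u)=\log\frac{1-\lambda}{1-\lambda S'(u)}.
\]
Since $S'$ decreases from $2$ to $1/2$, the function $D$ is continuous and decreasing. It is positive on $(0,1/3]$, negative on $[1/2,1)$, and has total variation at most $3\lambda$. In particular, $|D|\le3\lambda$.

The intervals $J_j=S^j([1/2,2/3))$, $j\in\mathbb Z$, partition $(0,1)$. Define $L=0$ on $J_0$, and extend it by
\[
L(S(u))=L(u)+D(u).
\]
For $u\in J_0$ and $j\ge1$, this gives $L(S^ju)=\sum_{k=0}^{j-1}D(S^ku)$ and $L(S^{-j}u)=-\sum_{k=1}^{j}D(S^{-k}u)$. Hence $L\le3\lambda$. The summands evaluate $D$ on disjoint intervals, so $L$ has variation at most $3\lambda$ within each $J_j$. Because $D$ is continuous, the jump of $L$ between consecutive intervals always equals $D(1/2)$. The interval $[\eps,1-\eps]$ meets at most $2\log_2(1/\eps)+2$ of the $J_j$. The variation of $L$ on it is therefore at most $12\lambda\log_2(1/\eps)+O(1)$.

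Let the observed density of $(A,Z,Y)$ at $y\in(0,1)$ be proportional to
\[
1,\qquad\tfrac12(1-\lambda)e^{L(y)},\qquad\lambda,\qquad\lambda e^{L(y)}
\]
for $(A,Z)=(0,0),(0,1),(1,0),(1,1)$, respectively. Then $\logit q_1(F_1(y))=L(y)$. The density of $F_1$ is proportional to $1+e^L$, so it is bounded above and away from zero. It follows that $\mu([\eps,1-\eps])\le12\lambda\log_2(1/\eps)+O(1)$, which gives the stated bound for small $\lambda$.

For the first law, set $Y^1=Y^0=Y$. Then $\PP\{A=1\mid Z=z,Y^0\}=2^z\lambda/(1+\lambda)$. For the second, set $Y^1=S(Y^0)$, so that $Y^0=S^{-1}(Y)$ for the treated. Given $Y^0=u$, the odds of treatment are $\lambda S'(u)$ at $Z=0$ and
\[
\frac{2\lambda S'(u)e^{D(u)}}{1-\lambda}=\frac{2\lambda S'(u)}{1-\lambda S'(u)}
\]
at $Z=1$. Thus $\PP\{A=1\mid Z=z,Y^0=u\}=2^z\lambda S'(u)/(1+\lambda S'(u))$. Both laws preserve ranks, satisfy overlap and have $g=2$. Since $S(u)>u$, every QTT is positive under the second.

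\subsection{Proof of Proposition~\ref{prop:stable}}

Let $\eps=\|\bar\eta-\eta\|$, and take $\eps_0\le1/(2B)$. Extend $q_z$ and $\bar q_z$ continuously to $\R$ as constants on each side of $[0,1]$. With $k=1/(g-1)$, the equation in~\eqref{eqn:bvp} is $\sigma'=f(t,\sigma,k)$, where
\[
f(t,s,k)=\frac1\omega\left\{k\,\frac{r_0(t)}{q_0(s)}-(k+1)\frac{r_1(t)}{q_1(s)}\right\}.
\]
The function $f$ is affine in $k$. Along the true solution its slope in $k$ is
\[
e(t)=(g-1)\left\{\sigma'(t)+\frac{r_1(t)}{\omega q_1(\sigma(t))}\right\},
\]
which is bounded, has constant sign, and satisfies $|e|\ge B^{-2}$.

Define $\bar f$ in the same way from $\bar\eta$. For $|v|\le1$, let $\sigma_v$ solve $\sigma_v'=\bar f(t,\sigma_v,k+v)$ with $\sigma_v(0)=0$. Since $\bar f$ is uniformly Lipschitz, this solution exists on $[0,1]$, is unique, and is continuous in $v$. The difference $d=\sigma_v-\sigma$ satisfies
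\[
d'=a(t)d+\xi(t)+v\,e(t),\qquad|a|\le C,\quad|\xi|\le C\eps,
\]
where $a\,d=\bar f(t,\sigma_v,k+v)-\bar f(t,\sigma,k+v)$ and $\xi=(\bar f-f)(t,\sigma,k+v)$. Hence
\[
d(t)=\int_0^t\exp\Big(\int_u^ta\Big)\{\xi(u)+v\,e(u)\}\,du.
\]
At $v=\pm2CB^2\eps$, which lie in $[-1,1]$ if $\eps_0$ is small, the integrand has constant sign, and the two signs are opposite. So $d(1)=0$ for some $|v|\le2CB^2\eps$. For this $v$, the last two displays give $\|d\|_\infty+\|d'\|_\infty=O(\eps)$.

The pair $\bar g=1+1/(k+v)$, $\bar\sigma=\sigma_v$ therefore satisfies~\eqref{eqn:stable}. For small $\eps_0$ it solves~\eqref{eqn:bvp} with the bounds required in $\cN(2B)$. If $\eta,\bar\eta\in\cN(B)$ and $\eps>\eps_0$, then~\eqref{eqn:stable} holds because its left side is at most $2B$.

\subsection{Proof of Theorem~\ref{thm:eif}}

In Steps 1--3 we condition on $X$, fix $y$, and write $\eps=\|\bar\eta-\eta\|$. Bars denote quantities computed from $\bar\eta$. All constants depend only on $B$.

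By~\eqref{eqn:bvp}, $\sigma'$ is Lipschitz. Hence $p_z$, $Q_z$, $\Delta$, $c_z$ and $\Lambda$ are bounded and Lipschitz, and $w_y$ is bounded and has bounded variation. The functions $p_z$, $Q_z$ and $\Delta=(g-1)p_0$ have constant sign and are bounded away from zero. By Proposition~\ref{prop:stable}, each of $g$, $\sigma$, $\sigma^{-1}$, $p_z$, $Q_z$, $\Delta$ and $c_z$ is uniformly within $C\eps$ of its barred version.

\paragraph{Step 1: two identities.}
The definitions of $w_y$ and $\nu$ give
\begin{equation}\label{eqn:id1}
\int_0^1\frac{w_y}{\Delta}\,d\sigma=0.
\end{equation}
On $\{A=1,Z=z\}$ the score equals $f_z(W)$, where $f_z=\iota+w_yc_z$ and $\iota(t)=\One{t\le t_y}$. We have $\sum_zQ_z=1$ and $\sum_zQ_zc_z=-1$, and therefore $\sum_zQ_z\,dc_z=-d\Lambda$. Since $d\iota$ is concentrated at $t_y$, we also have $dw_y=d\iota-w_y\,d\Lambda$. Consequently, as signed measures,
\begin{equation}\label{eqn:id2}
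\sum_zQ_z\,df_z=d\iota-dw_y-w_y\,d\Lambda=0.
\end{equation}
Both identities also hold with bars.

\paragraph{Step 2: the score evaluated at $Y^0$.}
Let $\bar T=\bar F_0(Y^0)$, so that $|\bar T-T|\le\eps$. Let $\phi^*$ be $\phi_y(O,\bar\eta)$ with $\bar T$ in place of $\bar W$. Since $\bar F_0$ is strictly increasing,
\begin{equation}\label{eqn:ties}
\One{\bar T\le\bar t_y}=\One{Y^0\le y}\qquad\text{almost surely}.
\end{equation}
This is our only use of strict monotonicity. The first term of $\phi^*$ thus has mean $\E[A\One{Y^0\le y}]$.

For the second term, condition on $Y^0$ and use $\PP\{Z=z\mid Y^0\}\,p_z(T)=\PP\{A=1\mid Y^0\}\,Q_z(T)$. Its mean is
\[
\E\left[A\,\frac{\bar w_y}{\bar\Delta}\sum_z(2z-1)\frac{Q_z}{\bar Q_z}\Big(1-\frac{\bar p_z}{p_z}\Big)\right],
\]
where barred functions are evaluated at $\bar T$ and the others at $T$. Both $Q_z/\bar Q_z$ and $\bar p_z/p_z$ are $1+O(\eps)$. The sum therefore equals
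\[
\frac{\bar p_0}{p_0}-\frac{\bar p_1}{p_1}+O(\eps^2)=\frac{\bar p_0}{p_0}\Big(1-\frac{\bar g}{g}\Big)+O(\eps^2)=1-\frac{\bar g}{g}+O(\eps^2).
\]
The number $1-\bar g/g$ is $O(\eps)$ and does not depend on $Y^0$. Given $A=1$, the cdf of $\bar T$ is uniformly within $C\eps$ of $\bar\sigma$. Since $\bar w_y/\bar\Delta$ has bounded variation, integration by parts and~\eqref{eqn:id1} give $\E[A(\bar w_y/\bar\Delta)(\bar T)]=O(\eps)$. We conclude that
\[
\E[\phi^*]=\E[A\One{Y^0\le y}]+O(\eps^2).
\]

\paragraph{Step 3: replacing $\bar T$ by $\bar W$.}
The two coincide when $A=0$. Given $A=1$, rank similarity says that $(Z,F_1(Y))$ and $(Z,H(Y^0))$ have the same density $q_z(s)$. Put
\[
a(s)=\bar\sigma^{-1}\big(\bar F_1(F_1^{-1}(s))\big),\qquad b(s)=\bar F_0(H^{-1}(s)).
\]
Then, by~\eqref{eqn:id2},
\begin{align*}
\E[\phi_y(O,\bar\eta)-\phi^*\mid A=1]
&=\int_0^1\sum_zq_z(s)\{\bar f_z(a(s))-\bar f_z(b(s))\}\,ds\\
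&=\int_0^1\sum_z\int_{b(s)}^{a(s)}\{q_z(s)-\bar q_z(\bar\sigma(t))\}\,d\bar f_z(t)\,ds,
\end{align*}
where the inner integrals are oriented Stieltjes integrals over half-open intervals.

We have $|\bar\sigma(a(s))-s|\le\eps$. Since $H=\sigma\circ F_0$, we also have $|\bar\sigma(b(s))-s|\le C\eps$. Hence $|\bar\sigma(t)-s|\le C\eps$ throughout the region of integration. There the integrand is at most $C\eps$ in absolute value, and for each $t$ the relevant values of $s$ have measure at most $2C\eps$. By Fubini's theorem and the bounded variation of $\bar f_z$, the display is $O(\eps^2)$.

Steps 2 and 3 are uniform in $y$ and $x$. Integrating against $m_\beta(dy)$ and $P_X$ proves~\eqref{eqn:remainder}. Since~\eqref{eqn:ties} always holds for $\bar F_0=F_0$, we also obtain $\E_P[\phi(\beta,O,\eta)]=\theta(\beta,P)$.

\paragraph{Step 4: pathwise differentiability.}
Let $R=F_A(Y)$ be the rank within the observed arm, given $X$. Consider bounded mean-zero functions $\zeta(X,Z,A,R)$ that are Lipschitz in $R$, uniformly in the other arguments. They are dense in the mean-zero subspace of $L^2(P)$, because $Y$ is almost surely a function of $(X,A,R)$.

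Let $dP_v=(1+v\zeta)\,dP$. Under $P_v$, the density of $R$ given $(X,A)$ is $1+O(v)$. The regression of $Z$ on $R$ changes by $O(v)$ in both supremum norm and Lipschitz constant. After passing to the new ranks, we therefore have $\|\eta_v-\eta\|=O(v)$ uniformly in $x$, with regressions that are $2B$-Lipschitz for small $v$. By Proposition~\ref{prop:stable}, $\eta_v$ takes values in $\cN(2B)$, so $P_v$ belongs to the model.

Now apply~\eqref{eqn:remainder} with $2B$ in place of $B$, with true law $P_v$ and working value $\eta$. Condition~\eqref{eqn:ties} holds because, given $X$, the law of $Y^0$ under $P_v$ is equivalent to the law with cdf $F_0$. We obtain
\[
\theta(\beta,P_v)=\E_{P_v}[\phi(\beta,O,\eta)]+O(v^2)=\theta(\beta,P)+v\,\E_P[\phi(\beta,O,\eta)\zeta]+O(v^2).
\]
Thus $\phi-\theta$ is a gradient. Since the scores are dense, it is the only mean-zero gradient, and hence the efficient one.

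\subsection{Proof of Corollary~\ref{cor:cost}}

Condition on $X$, and write $\rho=\PP\{A=1\}$, $\pi_z=\PP\{Z=z\}$, $m=\PP\{Y^0\le y\}$ and
\[
J=\frac{\rho\,(2Z-1)}{\pi_Z(\lambda_1-\lambda_0)}.
\]
Under independence, $q_z=\pi_z\lambda_z/\rho$ is constant, so $\Lambda=0$. We also have $p_z/\Delta=\lambda_z/(\lambda_1-\lambda_0)$. Moreover, $\PP\{A=1\mid T=t\}$ is proportional to $\Delta(t)$, so $\nu$ is the law of $T$ and $w_y(t)=\One{t\le t_y}-m$. The score becomes
\[
\phi_y=A\One{W\le t_y}-J\,w_y(W)+A\,\frac{2Z-1}{q_Z}\cdot\frac{w_y(W)}{\Delta(W)}.
\]
Given $A=1$ and $Z$, the variable $W$ has cdf $\sigma$, so the last term has conditional mean zero by~\eqref{eqn:id1}. Hence
\[
\E[\phi_y\mid X,Z,A,(1-A)Y]=A\,H(y)-J\big\{(1-A)\One{Y\le y}+A\,H(y)-m\big\}.
\]

The functional of \citet{lee2025} is $-\theta$. For the moment function $\One{\cdot\le y}$, their uncentered influence function is
\[
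\delta A+J\big\{(1-A)\One{Y\le y}-\mu_Z-(A-\lambda_Z)\delta\big\},
\]
where $\mu_z=\PP\{A=0,Y\le y\mid Z=z\}=m-\lambda_zH(y)$ and $\delta=(\mu_1-\mu_0)/(\lambda_1-\lambda_0)=-H(y)$. This is the negative of the preceding display. The identity extends to general $M$ by linearity, and the law of total variance completes the proof.

\subsection{Proof of Theorem~\ref{thm:clt}}

We first prove continuity of the score in $L^2$. Condition on $X$, and let $\eps=\|\bar\eta-\eta\|$. Write
\[
\bar\Lambda(t)-\Lambda(t)=\sum_z\int_0^t(\bar c_z-c_z)\,d\bar Q_z+\sum_z\int_0^tc_z\,d(\bar Q_z-Q_z).
\]
Integrating the second sum by parts gives $\|\bar\Lambda-\Lambda\|_\infty\le C\eps$. It follows that $|\bar\nu([0,\bar t_y])-\nu([0,t_y])|\le C\eps$. We also have $|\bar W-W|+|\bar t_y-t_y|\le C\eps$.

The two scores in~\eqref{eqn:score} therefore differ by at most $C\eps$ unless $|W-t_y|\le C\eps$. That event has probability $O(\eps)$, because $W$ has a density bounded by $B$. The scores are bounded, so Minkowski's inequality in $y$ and averaging over $X$ give
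\[
\E_P\big[|\phi(\beta,O,\bar\eta)-\phi(\beta,O,\eta)|^2\big]\le C\,\E_P\big[\|\bar\eta(X)-\eta(X)\|\big].
\]

Now condition on the data outside $I_k$, and consider the average over $i\in I_k$ of $\hat\phi_i(\beta)-\phi(\beta,O_i,\eta)$. Its conditional mean is $o_P(n^{-1/2})$ by~\eqref{eqn:remainder} and Assumption~\ref{asm:rate}. Its conditional variance is $o_P(n^{-1})$ by the last display. Chebyshev's inequality and a sum over the folds give the stated expansion, and the central limit theorem gives the limiting distribution. The same $L^2$ bound, boundedness of the scores and the law of large numbers show that $\hat\Sigma(\beta)$ is consistent.

\subsection{Proof of Theorem~\ref{thm:three}}

Consider two observationally equivalent laws in the model. Label the instrument so that $a_0<a_1<a_2$ under the first. Then $p_1-p_0$ and $p_2-p_1$ are bounded below by a positive constant, and so are $\ell_1-\ell_0$ and $\ell_2-\ell_1$. Under the second law, $\tilde\ell_i-\tilde\ell_j$ has the sign of $\tilde a_i-\tilde a_j$ a.e. Lemma~\ref{lem:compare}(a) therefore gives $\tilde a_0<\tilde a_1<\tilde a_2$. Both vectors of log odds thus lie in a compact subset of the open convex set $\{\ell_0<\ell_1<\ell_2\}$.

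On this set, define $\Psi(\ell)=\log(p_2-p_1)-\log(p_1-p_0)$, where $p_z=\expit\ell_z$. By~\eqref{eqn:rankone}, $\Psi$ is constant under each law. Since $p_j(1-p_j)-p_i(1-p_i)=(p_j-p_i)(1-p_i-p_j)$,
\[
\sum_z\partial_z\Psi=(1-p_1-p_2)-(1-p_0-p_1)=p_0-p_2<0.
\]
Lemma~\ref{lem:compare}(b) gives $\sigma=\tilde\sigma$, and hence the two laws have the same $H$.

\end{document}
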